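# Communication Bounds for Convolutions with Separate Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerators often keep the input, filter and output of a convolution in different on-chip buffers, but the standard communication lower bounds see only the sum of the buffer sizes. We show that buffers do not add. Give each array a buffer of fixed size, and let $W_1\ge W_2\ge W_3$ be the sizes, counting the output buffer twice because partial sums travel in both directions. We prove that every order of direct convolution obeys the usual small filter bound with the total size replaced by $W_1+O(\Delta)$, where

$$\Delta=\frac{W_2W_3}{W_1-W_2+\sqrt{W_2W_3}} .$$

We also construct schedules that achieve $W_1+\Omega(\Delta)$. The lower bound holds for all layers and precisions. The constructions are asymptotic: they assume a fixed filter whose dimensions are divisible by the strides, large buffers in fixed ratios, and a layer that is large relative to the buffers. In this limit, the benefit of the second buffer vanishes as the third shrinks, while with three buffers no conventional blocking is optimal.

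## 1 Introduction

The time and energy used by a convolution layer are governed largely by the data it moves to and from the chip. Lower bounds on this traffic usually follow Hong and Kung [6]. One cuts an execution into segments and bounds the work in each segment by a Loomis–Whitney or Hölder–Brascamp–Lieb inequality [3, 7]. This method gives the sharp leading constant for matrix multiplication [9] and the order of growth for convolutions [4]. Bounds and matching dataflows for convolutions were developed further in [2, 8]. The closest work to ours is that of Chen, Demmel, Dinh, Haberle and Holtz [1], who obtained explicit constants for arrays of different precisions.

The sequential bounds of [1] concern one cache shared by all three arrays. Its experiments, however, run on GEMMINI [5], which keeps outputs in an accumulator and the other arrays in a scratchpad. Loop nests that buffer each array differently have been optimized before [10], but a search among loop nests gives no lower bound for arbitrary schedules. For separate buffers, the segment argument leaves open the possibility that the capacities add, while conventional blocking benefits only from the largest. In this paper we determine where the truth lies between these two, up to an absolute constant factor in the *gain* over the largest buffer.

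Our first contribution is a pair of lower bounds for any fixed division of fast memory among the three arrays. They come from counting which entries are on chip at the same time. When two buffers are equal and the third is small, they improve the leading constant of the segment argument by a factor tending to $\sqrt2$. Our second contribution is a pair of schedules that make three buffers cooperate. For large buffers and layers, with strides dividing the filter dimensions, they achieve a constant fraction of the largest gain that the lower bounds allow.

Section 2 gives the model, the results and a counting lemma. Section 3 proves the bounds and their attainability. Section 4 applies them to a machine with a scratchpad and an accumulator.

## 2 Preliminaries

### 2.1 CNN and Buffer Model

We study the loop nest called 7NL CNN in [1]. The indices $i_1,\dots,i_7$ start at zero and take $N,c_I,c_O,w_O,h_O,w_F,h_F$ values respectively. Each of the $G=Nc_Ic_Ow_Oh_Ow_Fh_F$ *updates*

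$$\mathrm{Output}(i_1,i_3,i_4,i_5)\mathrel{+}=\mathrm{Input}(i_1,i_2,\sigma_wi_4+i_6,\sigma_hi_5+i_7)\cdot\mathrm{Filter}(i_2,i_3,i_6,i_7)$$

is performed exactly once, in any order. The three arrays are disjoint, and outputs are accumulated in place. Put

$$K=\lceil w_F/\sigma_w\rceil\,\lceil h_F/\sigma_h\rceil .$$

An entry of array $j\in\{I,F,O\}$ occupies $p_j$ words. The array has its own buffer of $m_j$ slots, or $M_j=p_jm_j$ words, which is initially empty. A *fetch* puts an entry in a slot and displaces any previous occupant. This begins a *stay*, which is *current* until the slot is overwritten or the execution ends. Every update uses one current stay from each array.

Let $x_j$ be the number of stays of array $j$. A stay of Input or Filter costs one load. A stay of Output costs a load and a store, except that the first stay of an entry needs no load. The number of words communicated is therefore

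$$X=Y-p_O|O|,\qquad Y=\sum_j\omega_jx_j,\qquad(\omega_I,\omega_F,\omega_O)=(p_I,p_F,2p_O),$$

where $|O|$ is the number of Output entries. Our results about $Y$ hold for any positive prices $\omega_j$.

The *weighted size* of buffer $j$ is $W_j=\omega_jm_j$, so $(W_I,W_F,W_O)=(M_I,M_F,2M_O)$. We also number the arrays so that $W_1\ge W_2\ge W_3$. Define

$$\mathcal B(W)=2G\sqrt{\frac{\omega_I\omega_F\omega_O}{KW}},\qquad \Delta=\frac{W_2W_3}{W_1-W_2+\sqrt{W_2W_3}} .$$

The *effective capacity* of an execution is the number $W^*$ with $Y=\mathcal B(W^*)$. Thus an upper bound on $W^*$ is a lower bound on communication.

When the strides divide the filter dimensions, the small filter bound of [1, Theorem 2.1] has leading term $\mathcal B(2M_I+2M_F+2M_O)$. Running its proof with the prices $\omega_j$ gives the better leading term $\mathcal B(W_1+W_2+W_3)$. We use the latter as our baseline.

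### 2.2 Our Results

The first result constrains the traffic of the individual arrays. It has no lower order terms.

**Theorem 2.1.** *For every execution of 7NL CNN with separate buffers, and every labeling $A,B,C$ of the three arrays,*

$$G\le\sqrt{Kx_B(m_Ax_C+m_Cx_A)}+\sqrt{Km_Bx_Ax_C}.$$

Our main lower bound concerns the total traffic.

**Theorem 2.2.** *Every execution of 7NL CNN with separate buffers satisfies*

$$W^*\le\min\Big\{\big(\sqrt{W_1}+\sqrt{W_3}\big)^2,\;W_1+3600\,\Delta\Big\}.$$

*Equivalently, $X\ge\mathcal B(W)-p_O|O|$, where $W$ is the right-hand side.*

The first expression does not involve $W_2$. If one array is merely streamed through a small buffer, then the smaller of the other two buffers is worth almost nothing, even when they are equal. The second expression has the correct order for all ratios of the sizes.

**Theorem 2.3.** *Fix the prices, the filter dimensions, and strides with $\sigma_w\mid w_F$ and $\sigma_h\mid h_F$. Fix also positive ratios $W_1:W_2:W_3$ and $\varepsilon>0$. If $W_1$ is sufficiently large, and $c_I,c_O,w_O,h_O$ are then sufficiently large, some execution has*

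$$W^*\ge(1-\varepsilon)\big(W_1+\Delta/48\big).$$

In this limit, the best possible gain over $W_1$ is $\Theta(W_2W_3/W_1)$ when $W_2\le W_1/2$. It rises to $\Theta(\sqrt{W_1W_3})$ when $W_2=W_1$. We have not optimized the constants $48$ and $3600$.

### 2.3 Counting Pairs of Updates

Following [1, 4], write $i_6=\sigma_wq_6+r_6$ and $i_7=\sigma_hq_7+r_7$ by division with remainder. We call $q=(q_6,q_7)$ a *tap*. There are $K$ taps. Set $n=i_1$, $z=(i_4,i_5)$, $c=(i_2,r_6,r_7)$ and $o=i_3$. After relabeling entries, an update accesses

$$\mathrm{Input}(n,z+q,c),\qquad\mathrm{Filter}(c,o,q),\qquad\mathrm{Output}(n,z,o).\tag{1}$$

Any two of these entries determine the update. The updates with a fixed tap form a matrix product with the three indices $(n,z)$, $c$ and $o$.

**Lemma 2.4.** *Fix an entry of $A$ and an entry of $C$. There are at most $K$ ordered pairs of updates $(u,u')$ such that $u$ uses the first entry, $u'$ uses the second, and $u,u'$ use the same entry of $B$.*

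*Proof.* The shared entry determines both updates, so we count its possible values using (1). If $B$ is Filter, the given entries determine $c$ and $o$, leaving only the tap. If $B$ is Input, they determine $n$ and $c$, and the position is that of the Output entry plus a tap. If $B$ is Output, they determine $n$ and $o$, and the position is that of the Input entry minus a tap. ∎

For a set $V$ of updates, let $\phi_j(V)$ be the entries of array $j$ that it uses. By Cauchy–Schwarz, at least $|V|^2/|\phi_B(V)|$ ordered pairs in $V$ share their entry of $B$. Hence

$$|V|^2\le K\,|\phi_A(V)|\,|\phi_B(V)|\,|\phi_C(V)|.\tag{2}$$

This recovers the inequality behind the small filter bounds of [1, 4], by a classical proof of the three-dimensional Loomis–Whitney inequality.

Call an execution *blocked* if it splits into consecutive tiles of the following kind. In each tile, the entries used from some array fit in that array's buffer, and the entries used from the other two are fetched afresh. The blockings of [1], including those run on GEMMINI, have this form.

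**Proposition 2.5.** *A blocked execution has $W^*\le W_1$.*

*Proof.* Let $V$ be a tile with $|\phi_C(V)|\le m_C$. By (2), its fetches cost at least

$$\omega_A|\phi_A(V)|+\omega_B|\phi_B(V)|\ge2|V|\sqrt{\frac{\omega_A\omega_B}{Km_C}}\ge\frac{|V|}{G}\,\mathcal B(W_1).$$

Sum over the tiles. ∎

In the limit of Theorem 2.3, therefore, no blocked execution has the optimal leading constant.

## 3 Separate Buffer Communication Bounds

### 3.1 Derivation of New Bounds

To prove Theorem 2.1, we repeat the proof of (2) with stays in place of entries. We count only pairs of updates that are close in time, using the triangular weights of van der Corput's inequality.

*Proof of Theorem 2.1.* Let $t_u$ be the number of fetches of $A$ before update $u$. For a stay $b$ of $B$, let $U_b$ be its set of updates and $\ell_b$ the number of fetches of $A$ made while it is current. Then $\sum_b\ell_b\le m_Bx_A$.

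Fix a real $\eta>0$ and put

$$f(t)=\max\{0,1-|t|/\eta\},\qquad \Pi=\sum_b\sum_{u,u'\in U_b}f(t_u-t_{u'}).$$

The function $n_b(s)=\#\{u\in U_b:s\le t_u<s+\eta\}$ is supported on an interval of length at most $\eta+\ell_b$. Moreover, $\sum_b\int n_b=\eta G$ and $\sum_b\int n_b^2=\eta\Pi$. Cauchy–Schwarz gives

$$G^2\le(x_B+m_Bx_A/\eta)\,\Pi .$$

Assign each term $(u,u')$ of $\Pi$ to the pair $(a,c)$, where $a$ is the $A$-stay of $u$ and $c$ is the $C$-stay of $u'$. By Lemma 2.4, each pair receives at most $K$ terms.

At most $m_Ax_C+m_Cx_A$ pairs are ever current together, as we see by charging each such pair to the later of its two fetches. Their terms are at most $1$.

For the remaining pairs, fix $c$. Either $a$ begins with the $r$th fetch of $A$ after $c$ ends, or $a$ is displaced by the $r$th fetch of $A$ counted backward from the beginning of $c$. In both cases $|t_u-t_{u'}|\ge r$, and in each case $r\ge1$ determines $a$. Since $2\sum_{r\ge1}f(r)\le\eta$, we obtain

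$$G^2\le K\,(x_B+m_Bx_A/\eta)\,(m_Ax_C+m_Cx_A+\eta x_C).$$

The minimum over $\eta$ is the square of the claimed bound. ∎

Theorem 2.1 will suffice when $W_2$ is comparable to $W_1$. When one buffer dominates, we must show that the other two help only through their product. The next lemma is the main step. Its vertices will be stays in the two small buffers, its edges will be updates, and $\mu$ will measure the occupancy of the large buffer.

**Lemma 3.1.** *Let $J$ be a compact interval and let $\mu:J\to[0,\infty)$ be 1-Lipschitz. Put $\nu=1+\min_J\mu$ and assume $|J|\le\nu/24$.*

*Consider a finite simple bipartite graph whose rows have mass $\rho$ each, whose columns have mass $\gamma$ each, and whose edges have mass $\rho\gamma$ each. Each edge has a time in $J$. Each vertex $v$ has a closed interval $T_v\subseteq J$, with left endpoint $s_v$, that contains the times of its edges. Assume that for every closed interval $T\subseteq J$,*

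$$\text{the edges with times in }T\text{ have mass at most }\min_T\mu+|T|.\tag{3}$$

*Let $e$ be the total edge mass, and put*

$$L_A=\rho\sum_{\text{rows }v}|T_v|,\qquad L_B=\gamma\sum_{\text{columns }v}|T_v|,\qquad \Sigma=4e-\sum_v\operatorname{mass}(v)\big(1+\mu(s_v)\big).$$

*If $\Sigma>0$, then $e>9/16$ and $\Sigma\le73(L_A+L_B)+9(L_AL_B)^{1/3}$.*

*Proof.* Deleting vertices preserves the hypotheses and cannot increase $e$, $L_A$ or $L_B$. We may therefore pass to an induced subgraph maximizing $\Sigma$. Every vertex then has neighbors of total mass at least $\nu/4$, since otherwise deleting it would increase $\Sigma$.

*The graph is nearly complete.* Let $\alpha$ and $\beta$ be the total masses of the rows and columns, and let $\chi=\alpha+\beta$. We have $\chi^2\ge4\alpha\beta\ge4e>\nu\chi$, so $\chi>\nu$. Applying (3) to $J$ gives

$$\nu^2<\nu\chi<4e\le\tfrac{25}{6}\nu-4 .$$

It follows that $3/2<\nu<8/3$ and $e>9/16$. Also $\chi<25/6-4/\nu\le\nu+1/6<3$. Therefore

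$$(\alpha-\beta)^2+4(\alpha\beta-e)=\chi^2-4e<\chi(\chi-\nu)<\chi/6<\chi^2/9 .$$

Hence $\alpha>\chi/3>1/2$ and $\alpha\beta-e<\chi/24<\alpha/8$.

*All intervals come close to one time.* On average, a row has non-neighbors of mass less than $1/8$ and an interval of length at most $2L_A$. By Markov's inequality, some row $v_0$ has non-neighbors of mass at most $1/4$ and $|T_{v_0}|\le4L_A$. Fix $t_0\in T_{v_0}$.

Every row has neighbors of mass more than $3/8$, so it shares neighbors of mass more than $1/8$ with $v_0$. The interval of each shared neighbor spans any gap between the intervals of the two rows. That gap is therefore at most $8L_B$.

Every column also has neighbors of mass more than $3/8$, so one of them has an interval of length at most $\frac83L_A$. Consequently every $T_v$ is within distance $R=8(L_A+L_B)$ of $t_0$.

*A distant edge needs two long intervals.* Let $\tau>0$. An edge with an endpoint satisfying $|T_v|\le\tau$ has its time within $R+\tau$ of $t_0$. The other edges have mass at most $(L_A/\tau)(L_B/\tau)$. By (3),

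$$e\le\mu(t_0)+2R+2\tau+L_AL_B/\tau^2 .$$

Taking the infimum over $\tau$ gives $e\le\mu(t_0)+2R+3\tau_0$, where $\tau_0=(L_AL_B)^{1/3}$. The Lipschitz condition now gives

$$\mu(s_v)\ge\mu(t_0)-R-|T_v|\ge e-3R-3\tau_0-|T_v| .$$

Since $\chi(1+e)\ge2\sqrt e\cdot2\sqrt e=4e$, we conclude that $\Sigma\le3\chi(R+\tau_0)+L_A+L_B$. The claim follows from $\chi<3$. ∎

Write $y_j=\omega_jx_j$, so that $Y=\sum_jy_j$.

**Lemma 3.2.** *For every execution and every labeling $A,B,C$, the number $Y_0=\mathcal B(W_C)$ satisfies*

$$Y_0\le y_A+y_B+98\,\frac{W_A+W_B}{W_C}\,y_C+7\Big(\frac{W_AW_B}{W_C^2}\,Y_0\,y_C^2\Big)^{1/3}.$$

*Proof.* Say that a Filter stay *belongs* to the tap of its entry, and that Input and Output stays belong to every tap. A stay of array $j$ then belongs to $k_j$ taps, where $k_F=1$ and $k_I=k_O=K$. Two stays of different arrays $j,j'$ have exactly $k_jk_{j'}/K$ taps in common. Put

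$$\rho=\lambda\omega_A/k_A,\qquad\gamma=\lambda\omega_B/k_B,$$

with $\lambda>0$ chosen so that $\rho\gamma=K/(k_Cm_C)$. Since $k_Ak_Bk_C=K^2$, we have $(\rho\gamma)^2=\lambda^2\omega_A\omega_B/(Km_C)$. Thus

$$E:=\rho\gamma G=\lambda Y_0/2 .\tag{4}$$

*Graphs and clocks.* Fix a tap, and consider only its updates and the stays belonging to it. Exactly one of the three matrix indices does not index $C$. For each value of that index, form a graph whose edges are the updates with that value. Its rows and columns are the stays of $A$ and $B$ that these updates use. These graphs are simple and vertex-disjoint. Within one graph, different edges use different entries of $C$.

Run a clock that advances by $\rho\gamma$ whenever a stay of $C$ belonging to this tap begins or is displaced. If one fetch does both, the displacement comes first. At each clock value $t$, let $\mu(t)$ be $\rho\gamma$ times the number of such stays that are current. Interpolate linearly and extend by constants to obtain a 1-Lipschitz function on $\mathbb R$. The time of an edge is the clock value at its update. The interval $T_v$ runs between the clock values at the beginning and end of the stay $v$.

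Each graph satisfies (3). To see this, first suppose that the endpoints of $T$ are clock values, and take a clock value $t\in T$ minimizing $\mu$ on $T$. Every stay of $C$ used during $T$ is either current at $t$, or begins or is displaced within $T$. This gives (3). For general $T$, shrink it to the outermost clock values it contains and use the Lipschitz condition. If it contains none, it contains no edge times.

Let $\Lambda$, $L_A$ and $L_B$ be the sums, over all graphs of all taps, of $\sum_v\operatorname{mass}(v)(1+\mu(s_v))$, $\rho\sum_{\text{rows}}|T_v|$ and $\gamma\sum_{\text{columns}}|T_v|$ respectively. At most $m_C$ stays of $C$ are current at any fetch of $A$. The rows therefore contribute to $\Lambda$ at most

$$\rho\Big(k_Ax_A+\rho\gamma\,m_Cx_A\frac{k_Ak_C}{K}\Big)=2\lambda y_A .$$

Each stay of $C$ begins once and is displaced at most once, and at most $m_A$ stays of $A$ are current on each occasion. Hence $L_A\le\rho\cdot\rho\gamma\cdot2x_Cm_Ak_Ak_C/K$. Treating the columns in the same way, we have

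$$\Lambda\le2\lambda(y_A+y_B),\qquad L_A\le2\lambda\frac{W_A}{W_C}y_C,\qquad L_B\le2\lambda\frac{W_B}{W_C}y_C.\tag{5}$$

*Cutting into windows.* For each tap, put $\psi(t)=\int_0^t(1+\mu(r))^{-1}dr$. Cut the time axis wherever $\psi(t)\in\xi+\frac1{25}\mathbb Z$, with $\xi$ uniform in $[0,\frac1{25})$. Almost surely no cut is a clock value. A window $J$ between consecutive cuts satisfies

$$25|J|\le\max_J(1+\mu)\le1+\min_J\mu+|J|,$$

which is the length condition of Lemma 3.1.

Split each graph into pieces, one per window. A vertex $v$ gets a copy, with interval $T_v\cap J$, in each window that $T_v$ meets. This preserves $E$, $L_A$ and $L_B$. A cut at $t\in T_v$ adds $\operatorname{mass}(v)(1+\mu(t))$ to $\Lambda$. The expected increase due to $v$ is

$$25\operatorname{mass}(v)\int_{T_v}(1+\mu)\,d\psi=25\operatorname{mass}(v)\,|T_v| .$$

We may thus fix cuts that increase $\Lambda$ by at most $25(L_A+L_B)$.

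Apply Lemma 3.1 to every piece. At most $16E/9$ pieces have $\Sigma>0$. Summing their cube root terms by Hölder's inequality, and using $9(16/9)^{1/3}<11$, gives

$$4E\le\Lambda+98(L_A+L_B)+11(EL_AL_B)^{1/3}.$$

Substitute (4) and (5), divide by $2\lambda$, and use $\frac{11}{2}2^{1/3}<7$. ∎

*Proof of Theorem 2.2.* Apply Theorem 2.1 with array $3$ as $B$, and multiply by $\sqrt{\omega_1\omega_2\omega_3/K}$:

$$\tfrac12Y\sqrt{W^*}\le\sqrt{y_3(W_1y_2+W_2y_1)}+\sqrt{W_3y_1y_2}.$$

Put $g=W_1-W_2$ and $\theta=y_1/(y_1+y_2)$. Since $y_3(y_1+y_2)\le Y^2/4$ and $y_1y_2\le\theta(1-\theta)Y^2$,

$$\sqrt{W^*}\le\sqrt{W_1-\theta g}+2\sqrt{\theta(1-\theta)W_3}.$$

This proves $\sqrt{W^*}\le\sqrt{W_1}+\sqrt{W_3}$. Squaring also gives

$$W^*\le W_1+W_3+\big(4\sqrt{\theta W_1W_3}-\theta g\big).\tag{6}$$

Let $H=g+\sqrt{W_2W_3}$. Then $H\le W_1$, so $\Delta=W_2W_3/H\ge W_2W_3/W_1$.

Suppose first that $W_2\ge W_1/400$. Then $W_3\le400\Delta$. If $g\ge H/2$, the bracket in (6) is at most $4W_1W_3/g\le3200\Delta$. If $g<H/2$, then $\sqrt{W_2W_3}\le2\Delta$, and the bracket is at most $4\sqrt{W_1W_3}\le160\Delta$. In both cases $W^*\le W_1+3600\Delta$.

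Suppose now that $W_2<W_1/400$, and put $\zeta=W_2W_3/W_1^2<400^{-2}$. Apply Lemma 3.2 with array $1$ as $C$. Its term linear in $y_1$ is at most $y_1/2$. By the arithmetic–geometric mean inequality,

$$7(\zeta Y_0y_1^2)^{1/3}\le\tfrac14y_1+\tfrac14y_1+204\,\zeta Y_0 .$$

Hence $Y\ge(1-204\zeta)Y_0$, and

$$W^*\le W_1(1-204\zeta)^{-2}\le W_1(1+612\zeta)\le W_1+612\Delta .\qquad∎$$

### 3.2 Attainability

We first prove Theorem 2.3 for a matrix product, where $K=1$ and update $(i,j,k)$ uses $A(i,k)$, $B(k,j)$ and $C(i,j)$. Apart from their prices, the three arrays play symmetric roles in $Y$. We may therefore assume $W_C=W_1$, $W_A=W_2$ and $W_B=W_3$, whichever array is the output.

Measure the three indices in units $u_i,u_j,u_k$ defined by

$$\omega_Au_iu_k=\omega_Bu_ku_j=\omega_Cu_iu_j=W_1 .$$

Fetching a unit area of any array costs $W_1$. The buffers of $C$, $A$ and $B$ hold areas

$$1,\qquad a=W_2/W_1,\qquad b=W_3/W_1 .$$

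A unit volume contains $W_1^{3/2}/\sqrt{\omega_A\omega_B\omega_C}$ updates. A schedule that fetches area $\varphi$ per unit volume therefore has $W^*=4W_1/\varphi^2$. With $h=1-a+\sqrt{ab}$, our goal is

$$\frac4{\varphi^2}\ge1+\frac{ab}{48h}.\tag{7}$$

Both schedules below divide the $(i,j)$ plane into rectangles $P\times J$ and run through all $k$ for each rectangle. We describe them with real lengths, and allow spare space for a bounded number of single rows and columns of their blocks.

These conventions do not affect the limit. The spare space has area $O(W_1^{-1/2})$. For large $W_1$, we make room for it by shrinking all lengths by a fixed factor arbitrarily close to $1$ and rounding down. As the three index ranges grow, incomplete rectangles and the cost of starting and finishing each rectangle become negligible. All these losses are absorbed by $\varepsilon$.

**Lemma 3.3 (the corner schedule).** *One can achieve $4/\varphi^2\ge1+ab/12$.*

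*Proof.* Put $\delta=ab/4$ and let $P$ and $J$ have length $s=\sqrt{1+\delta}$. Choose $P'\subset P$ of length $a/2$ and $J'\subset J$ of length $b/2$. Keep all of $C(P,J)$ on chip except the corner $C(P',J')$. This uses area $1$.

Process $k$ in batches of length $2$. For each $k$, fetch $A(P,k)$ and $B(k,J)$, perform the updates outside the corner, and retain only $A(P',k)$ and $B(k,J')$. At the end of the batch, the retained entries have areas $a$ and $b$. Now pass the corner entries of $C$ through a spare slot, performing all their updates for this batch. Then release the retained entries.

Per unit length of $k$, we fetch area $2s+\delta/2$ and complete volume $s^2$. Thus $\varphi\le(2/s)(1+\delta/4)$. Since $\delta\le1/4$,

$$\frac4{\varphi^2}\ge\frac{1+\delta}{(1+\delta/4)^2}\ge1+\frac\delta3 .\qquad∎$$

This proves (7) when $h\ge1/4$. Otherwise the two large buffers are nearly equal and the third is small. We then replace blocks in both large buffers simultaneously, one row at a time. Each row briefly holds its old and new entries together, and the small buffer lets it use that moment.

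**Lemma 3.4 (the rotation schedule).** *If $h\le1/4$, one can achieve $4/\varphi^2\ge1+3b/(64h)$.*

*Proof.* Here $a\ge3/4$. Set

$$r=\lfloor a/(2h)\rfloor\ge1,\qquad\kappa=a/r,\qquad\vartheta=b/(2\kappa^2),\qquad\beta=\vartheta\kappa .$$

Then $2h\le\kappa\le4h\le1$. Since $h^2\ge ab$, we also have $\beta\le\vartheta\le1/6$.

Let $P$ have length $1$. Let $J$ consist of a part $J_*$ of length $1-\beta$ and $r+2$ parts $J_t$ of length $\beta$, indexed modulo $r+2$. Cut the $k$ axis into consecutive blocks $Q_t$ of length $\kappa$. Blocks beyond either end are empty.

In state $t$, the two large buffers hold

$$C(P,\;J_*\cup J_t)\qquad\text{and}\qquad A(P,\;Q_{t-r+1}\cup\dots\cup Q_t),$$

which have areas $1$ and $a$. We pass to state $t+1$ as follows.

1. Stream entries of $B$ through a spare slot to perform the updates in $P\times J_*\times Q_t$ and in $P\times J_t\times(Q_{t-r+1}\cup\dots\cup Q_t)$.
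2. Fetch $B(Q_{t+1},J_t)$ and $B(Q_{t-r+1},J_{t+1})$. Their total area is $2\beta\kappa=b$.
3. For each $i\in P$ in turn, fetch $A(i,Q_{t+1})$ and $C(i,J_{t+1})$. Perform the updates of row $i$ that use the two blocks of $B$. Then release $A(i,Q_{t-r+1})$ and $C(i,J_t)$.

During its visit at state $t$, the part $J_t$ is combined with $Q_{t-r}$ on arrival, with $Q_{t-r+1},\dots,Q_t$ in step 1, and with $Q_{t+1}$ on departure. These are $r+2$ consecutive blocks, and the next visit comes $r+2$ states later. If we run from before the first block until every visit involving the last block is over, every update is therefore performed exactly once.

The length of $J$ is $|J|=1+(r+1)\beta=1+\vartheta(a+\kappa)$. Each transition completes volume $\kappa|J|$. It fetches area $\kappa|J|$ of $B$, area $\kappa$ of $A$ and area $\beta$ of $C$. Hence $\varphi=1+(1+\vartheta)/|J|$. Using $1-a\le h\le\kappa/2$ and $|J|\le4/3$, we get

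$$2-\varphi=\frac{\vartheta(a+\kappa-1)}{|J|}\ge\frac38\vartheta\kappa=\frac{3b}{16\kappa}\ge\frac{3b}{64h}.$$

Finally, $4/\varphi^2\ge1+(2-\varphi)$ by convexity. ∎

*Proof of Theorem 2.3.* Lemmas 3.3 and 3.4 give (7), which proves the theorem for matrix products with arbitrary prices.

For a convolution, divide each output image into $d\times d$ patches. By the divisibility assumption, every $c$ in (1) occurs with all $K$ taps. Group entries into packets:

- An Output packet is indexed by a patch and $o$, and has $d^2$ entries.
- A Filter packet is indexed by $c$ and $o$, and has $K$ entries.
- An Input packet is indexed by a patch and $c$, and has $d'=(d+w_F/\sigma_w-1)(d+h_F/\sigma_h-1)$ entries. Overlapping packets are fetched separately.

The layer is now a matrix product of packets, with prices $d'\omega_I$, $K\omega_F$ and $d^2\omega_O$. Each packet update consists of $Kd^2$ ordinary updates. For fixed $d$, the weighted buffer sizes are $(1-o(1))W_j$ as $W_1\to\infty$. Incomplete patches are negligible as $w_O,h_O\to\infty$.

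The matrix schedule thus has limiting cost per ordinary update at most

$$\frac{2}{Kd^2}\sqrt{\frac{d'Kd^2\,\omega_I\omega_F\omega_O}{W_1+\Delta/48}}=\sqrt{\frac{d'}{d^2}}\cdot\frac{\mathcal B(W_1+\Delta/48)}{G}.$$

Choose $d$ so that $d'/d^2$ is sufficiently close to $1$. ∎

## 4 Scratchpad and Accumulator

On GEMMINI, Input and Filter share a scratchpad of $S$ words, while Output has an accumulator of weighted size $W_O=2M_O$. These two memories behave differently. A scratchpad of any fixed relative size helps a large accumulator, but a sufficiently small accumulator adds nothing to a large scratchpad with a fixed division.

**Corollary 4.1.**

*(a) Suppose $S\le W_O$. Every execution has $W^*\le W_O+3600\,S^2/W_O$, even if the division of the scratchpad changes over time. In the limit of Theorem 2.3, an even division achieves $W_O+S^2/(192\,W_O)$.*

*(b) Suppose $W_O\le S/7200$ and the division $M_I+M_F=S$ is fixed. Every execution has $W^*\le S$. In the limit of Theorem 2.3, this is approached by giving almost all of the scratchpad to one array.*

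*Proof.* (a) A shared scratchpad can be simulated by two separate buffers of at most $S$ words each. For fixed $W_1$, the quantity $\Delta$ increases with $W_2$ and $W_3$, so $\Delta\le S^2/W_O$. An even division has $\Delta=S^2/(4W_O)$. Apply Theorems 2.2 and 2.3.

(b) Let the two shares be $S-x\ge x$, so that $W_1=S-x$. If $x\le S/4$, then $W_1-W_2\ge S/2$, and $\Delta\le2xW_O/S\le x/3600$. The second bound of Theorem 2.2 gives $W^*\le S$. If $x>S/4$, the first bound gives

$$W^*\le\big(\sqrt{3/4}+\sqrt{1/7200}\big)^2S<S .$$

Theorem 2.3 gives attainability as $x/S\to0$. ∎

The configuration used in [1, Section 5] has $M_O=S/4$, so it lies between these two cases. Suppose that one of Input and Filter is confined to a fraction $f$ of the scratchpad. Theorem 2.2 gives $W^*\le(1+\sqrt f)^2S$, whereas the bound of [1] corresponds to $2.5S$ and our baseline to $1.5S$. As $f\to0$, the leading term of the lower bound improves by factors tending to $\sqrt{2.5}\approx1.58$ and $\sqrt{1.5}\approx1.22$ respectively.

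## 5 Conclusion

We have shown that three separate buffers have effective capacity at most $W_1+O(\Delta)$ for every direct convolution. For a fixed filter with dividing strides, and in the limit of large buffers and layers, two explicit schedules achieve $W_1+\Omega(\Delta)$. In that limit the leading constant of the communication cost is determined exactly as $W_3/W_1\to0$, and blocked executions are suboptimal for every fixed positive ratio of the sizes.

The exact coefficient of $\Delta$ remains open. For three equal buffers, the corner schedule gives an effective capacity above $1.12\,W_1$, while the best asymptotic upper bound we know there is still $3W_1$, from the segment argument. It is also open whether Corollary 4.1(b) survives when the division of the scratchpad may change over time. Our results concern data volume only, and the two schedules have not been tested on hardware.
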